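# Distribution-Free Safety Verification of Neural Networks via Worst-Case CVaR with Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Risk-aware verification of neural networks by quadratic constraints (QCs) and semidefinite programming (SDP) treats the mean and covariance of the input as known. This paper determines what the resulting certificate guarantees when the sample mean and covariance are substituted for them. Given $N$ independent samples from an arbitrary distribution on $\mathbb R^n$, we prove that, with high probability, every specification certified at risk level $\varepsilon$ is violated with probability at most $(\sqrt\varepsilon+\rho)^2$. The margin $\rho$ is explicit, and $\rho^2=(1+o(1))\,n/N$ as $n\to\infty$. No assumption is made on moments or support. The bound holds for all networks at once, including those trained on the same data, and it extends to the severity of violations. A one-hidden-layer ReLU network attains it asymptotically for every $\varepsilon$ and every ratio $n/N$. For general moment certificates, $n$ is replaced by the barrier parameter of the underlying cone. Applications to closed-loop reachability and classification are given.

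**Index Terms**—Distributionally robust optimization, conditional value-at-risk (CVaR), neural network verification, sample complexity, self-concordant barriers.

## I. INTRODUCTION

A safety-critical system must be protected against rare events whose distribution is seldom known. Distributionally robust methods address this by requiring safety under every distribution with a given mean and covariance [4], [5]. The two moments, however, come from finitely many observations. The true distribution almost never belongs to the ambiguity set built from them, and rare events are the ones that the observations are most likely to miss.

The difficulty is acute for neural networks. Kishida [1] combined the QC/SDP method of Fazlyab et al. [2], [3] with the worst-case Conditional Value-at-Risk (WC-CVaR), so that the input set can be shaped to suit the network and the specification. With estimated moments, this freedom also lets the SDP exploit directions in which the data understate the variance. It is noted in [1] that the risk level should account for the size of the dataset, but no rule is given. Finite-sample results that bear on this question fall into three classes:

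- (i) *Confidence regions for the moments* [5], [6]. These enlarge the ambiguity set or tighten the constraint. They need prior information, such as a bound on the support.
- (ii) *Empirical Chebyshev inequalities* [7], [8]. These need no such information. They concern one prescribed ellipsoid, and their probability is averaged over the data.
- (iii) *Learning-theoretic bounds* [9]–[11]. Vapnik–Chervonenkis (VC) theory covers all quadratic input sets, but pays for all $(n+1)(n+2)/2$ coefficients. Scenario and Christoffel-function bounds concern the output of one particular algorithm.

**TABLE I.** Finite-sample guarantees for mean–covariance certificates.

| Category | Delage and Ye [5] | Stellato et al. [8] | VC theory [9] | This paper |
|---|---|---|---|---|
| Assumption | Known support bound | None | None | None |
| Ambiguity set | Enlarged | Sample moments | Sample moments | Sample moments |
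| Input sets | All | One ellipsoid | All | All |
| Statistical cost | Grows with support radius | Order $n/N$, on average | $\rho^2=O(n^2\log N/N)$ | $\rho^2\sim n/N$, sharp |

In this paper, we show that the unmodified certificate obeys the law

$$\sqrt{\text{true risk}}\ \le\ \sqrt{\text{certified risk}}+(1+o(1))\sqrt{n/N},$$

and that this law is exact in the worst case.

The proof rests on a lower bound for the sample moment matrix. Known bounds with sample size linear in $n$, such as [12], [13], assume regularity of the marginals. We remove all such assumptions by allowing a small reweighting of the true distribution. Removing or reweighting outlying mass is an idea from [14], [15], and the sampling bounds in [15] carry a logarithmic factor. Barrier potentials were used for covariance matrices in [12] and as regularizers in [16]. Our passage from a leave-one-out inequality to a high-probability bound follows the suffix-averaging idea of Aden-Ali et al. [17]. The new ingredient is a weight defined by a barrier problem, for which the first-order terms of that argument cancel exactly. This cancellation gives the sharp constant.

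The contributions are the following:

- We prove a distribution-free guarantee for all WC-CVaR certificates computed from sample moments (Theorems III.1 and III.2).
- We show that it is asymptotically attained by a ReLU network that passes the test of [1] (Theorem III.3).
- We extend it to arbitrary conic moment certificates, where the statistical cost is bounded through the barrier parameter (Theorem III.4).
- We obtain the optimal order $\rho^2\asymp nT/N$ for closed-loop reachability over $T$ steps from $N$ single-step observations (Theorem IV.1).

Section II collects the background. Section III states the main results, Section IV applies them, and Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

### A. Notation

Let $\mathbb S^n_+$ be the cone of $n\times n$ positive semidefinite matrices. We write $M^\dagger$ for the pseudoinverse, $\otimes$ for the Kronecker product, $\mathbf 1$ for the all-ones vector, and $(t)^+=\max\{t,0\}$. For $x\in\mathbb R^n$, let $\bar x=[x^\top,1]^\top$. Logarithms are natural, and all sets and functions are measurable.

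### B. Worst-Case Conditional Value-at-Risk

Let $\mathcal P(\mu,\Sigma)$ be the set of distributions with mean $\mu$ and covariance $\Sigma\succeq0$. Equivalently, its members satisfy

$$\mathbb E[\bar x\bar x^\top]=\Omega(\mu,\Sigma):=\begin{bmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{bmatrix}.$$

**Definition II.1 (WC-CVaR [4]).** For a loss $L:\mathbb R^n\to\mathbb R$, a level $\varepsilon\in(0,1)$ and an ambiguity set $\mathcal P$,

$$\mathrm{WC\text{-}CVaR}^{\mathcal P}_\varepsilon[L]:=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\varepsilon\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[(L-\beta)^+]\Big\}.$$

Let $\mathrm{VaR}^{\mathbb Q}_v[L]=\min\{y:\mathbb Q(L>y)\le v\}$ and $\mathrm{CVaR}^{\mathbb Q}_\varepsilon[L]=\varepsilon^{-1}\int_0^\varepsilon \mathrm{VaR}^{\mathbb Q}_v[L]\,dv$. Since $\mathbb E_{\mathbb Q}[(L-\beta)^+]\ge\int_0^\varepsilon(\mathrm{VaR}^{\mathbb Q}_v[L]-\beta)\,dv$, every $\mathbb Q\in\mathcal P$ satisfies

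$$\mathrm{VaR}^{\mathbb Q}_\varepsilon[L]\le \mathrm{CVaR}^{\mathbb Q}_\varepsilon[L]\le \mathrm{WC\text{-}CVaR}^{\mathcal P}_\varepsilon[L].\tag{1}$$

### C. Barriers

Let $K$ be a closed, pointed convex cone with nonempty interior in a Euclidean space, and let $K^*$ be its dual. By a *$\vartheta$-barrier* for $K$ we mean a logarithmically homogeneous self-concordant barrier $F$ with parameter $\vartheta$. We write $\|U\|_M^2=\langle\nabla^2F(M)U,U\rangle$. Only the following properties are used.

**Proposition II.1 ([18, Ch. 2], [19, Sec. 4.1]).** *A $\vartheta$-barrier is $C^3$ with positive definite Hessian on $\operatorname{int}K$, and it tends to $+\infty$ at the boundary. For $M,M'\in\operatorname{int}K$:*

1. *$F(tM)=F(M)-\vartheta\log t$ for $t>0$, $-\nabla F(M)\in K^*$, and $\langle M,-\nabla F(M)\rangle=\vartheta$.*
2. *If $\|U\|_M\le1$, then $M+U\in K$.*
3. *$\langle\nabla F(M')-\nabla F(M),M'-M\rangle\ge\sigma^2/(1+\sigma)$, where $\sigma=\|M'-M\|_M$.*

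For $\mathbb S^d_+$, the function $-\log\det$ is a $d$-barrier. A second-order cone has a $2$-barrier. Parameters add under Cartesian products.

## III. RISK-AWARE NEURAL NETWORK VERIFICATION FROM DATA

This section gives the finite-sample guarantee, shows that it is sharp, and extends it to other moment information.

### A. Preparations

The input has an unknown distribution $\mathbb P_*$ on $\mathbb R^n$, with expectation $\mathbb E_*$. It need not have a mean or a covariance. We observe independent samples $x^{(1)},\dots,x^{(N)}\sim\mathbb P_*$ and set

$$\hat\mu=\frac1N\sum_{i=1}^N x^{(i)},\qquad \hat\Sigma=\frac1N\sum_{i=1}^N(x^{(i)}-\hat\mu)(x^{(i)}-\hat\mu)^\top,\qquad \hat{\mathcal P}=\mathcal P(\hat\mu,\hat\Sigma).$$

**Definition III.1.** For $d>0$ and $\delta\in(0,1)$, let $r(d,\delta)=de^u$, where $u>0$ solves

$$d\,(\sinh u-u)=\log(2/\delta).$$

Appendix C shows that, for every $s\in(0,1)$,

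$$d<r(d,\delta)\le\frac ds+\frac{2\log(2/\delta)}{(1-s)^2}.\tag{2}$$

Thus $r(d,\delta)\le2d+8\log(2/\delta)$, and $r(d,\delta)=(1+o(1))d$ whenever $\log(2/\delta)=o(d)$.

### B. Neural Network Model and Certificate

Consider the network

$$x^0=x,\qquad x^{k+1}=\phi(W^kx^k+b^k)\quad(0\le k<\ell),\qquad f(x)=W^\ell x^\ell+b^\ell .$$

Let $z$ stack the preactivations $W^kx^k+b^k$, and let $y$ stack $x^1,\dots,x^\ell$. Symmetric matrices $P,Q,S$ define the quadratic forms

$$\bar x^\top P\bar x,\qquad \begin{bmatrix}z\\y\\1\end{bmatrix}^\top Q\begin{bmatrix}z\\y\\1\end{bmatrix},\qquad L_{f,S}:=\begin{bmatrix}x\\f\\1\end{bmatrix}^\top S\begin{bmatrix}x\\f\\1\end{bmatrix}.$$

Their matrices in the variable $(x^0,\dots,x^\ell,1)$ are denoted by $M_{\rm in}(P)$, $M_{\rm mid}(Q)$ and $M_{\rm out}(S)$. The matrix $Q$ is *valid* if its form is nonnegative whenever $y=\phi(z)$. The safety specification is $L_{f,S}(x)\le0$.

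We call $(f,S)$ *certified at level $\varepsilon$ over $\mathcal P$* if, for some $P$ and some valid $Q$,

$$\mathrm{WC\text{-}CVaR}^{\mathcal P}_\varepsilon[-\bar x^\top P\bar x]\le0,\qquad M_{\rm in}(P)+M_{\rm mid}(Q)+M_{\rm out}(S)\preceq0.\tag{3}$$

By [1, Theorem III.1], condition (3) implies $\mathrm{WC\text{-}CVaR}^{\mathcal P}_\varepsilon[L_{f,S}]\le0$.

### C. Distribution-Free Safety Guarantee

Although $\mathbb P_*$ is generally not in $\hat{\mathcal P}$, a single member of $\hat{\mathcal P}$ controls its probability on every event.

**Theorem III.1.** *Let $\mathbb P_*$ be any distribution on $\mathbb R^n$, let $\delta\in(0,1)$, and put $\rho=\sqrt{r(n+1,\delta)/N}$. With probability at least $1-\delta$ over the samples, there is a distribution $\mathbb Q\in\hat{\mathcal P}$ such that*

$$\sqrt{\mathbb P_*(\mathcal A)}\le\sqrt{\mathbb Q(\mathcal A)}+\rho\qquad\text{for all }\mathcal A\subseteq\mathbb R^n.\tag{4}$$

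*Proof:* See Appendix D. ∎

The distribution $\mathbb Q$ never has to be computed. Its existence yields the safety guarantee.

**Theorem III.2.** *On the event of Theorem III.1, the following holds simultaneously for all losses $L$ and all $\varepsilon>0$ with $\varepsilon_*:=(\sqrt\varepsilon+\rho)^2<1$. Writing $R=\mathrm{WC\text{-}CVaR}^{\hat{\mathcal P}}_\varepsilon[L]$,*

$$\mathbb P_*(L>R)\le\varepsilon_*,\qquad \frac1\varepsilon\int_0^\varepsilon \mathrm{VaR}^{\mathbb P_*}_{(\sqrt v+\rho)^2}[L]\,dv\le R.\tag{5}$$

*If $L\le L_{\max}$, then also*

$$\mathrm{CVaR}^{\mathbb P_*}_{\varepsilon_*}[L]\le\frac{\varepsilon}{\varepsilon_*}R+\Big(1-\frac{\varepsilon}{\varepsilon_*}\Big)L_{\max}.\tag{6}$$

*In particular, every pair $(f,S)$ certified at level $\varepsilon$ over $\hat{\mathcal P}$ satisfies*

$$\mathbb P_*(L_{f,S}>0)\le(\sqrt\varepsilon+\rho)^2.\tag{7}$$

*Proof:* See Appendix D. ∎

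The network, the specification, the multipliers and $\varepsilon$ may all be chosen after seeing the data. A holdout test of a fixed network does not offer this.

The integral in (5) is the true CVaR with each tail level $v$ moved to $(\sqrt v+\rho)^2$. Some such shift is necessary for unbounded losses, because a mass much smaller than $1/N$ can be placed anywhere without appearing in the data.

### D. Sharpness

If $\delta$ is fixed and $n,N\to\infty$ with $n/N\to\gamma$, the right side of (7) tends to $(\sqrt\varepsilon+\sqrt\gamma)^2$. This value cannot be lowered.

**Theorem III.3.** *Let $\varepsilon\in(0,1)$, $\gamma>0$ and $0<p<\min\{1,(\sqrt\varepsilon+\sqrt\gamma)^2\}$. Under $\mathbb P_*$, let $x$ be standard Gaussian in $\mathbb R^n$ with probability $p$, and zero otherwise. Let $n,N\to\infty$ with $n/N\to\gamma$. There is a data-dependent ReLU network $f$ with one hidden layer such that:*

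1. *with probability tending to one, the specification $\|f(x)\|^2-1\le0$ is certified at level $\varepsilon$ over $\hat{\mathcal P}$;*
2. *$\mathbb P_*(\|f(x)\|>1)\to p$ in probability.*

*Proof:* See Appendix E. ∎

### E. Choosing $\varepsilon$

To guarantee a true violation probability of at most $\varepsilon_*>\rho^2$, one runs the test (3) with

$$\varepsilon=(\sqrt{\varepsilon_*}-\rho)^2 .$$

Conversely, fix $0<\varepsilon<\varepsilon_*<1$ and $\delta$. By Theorems III.2 and III.3, the sample size beyond which all level-$\varepsilon$ certificates are valid at level $\varepsilon_*$, for every $\mathbb P_*$, is

$$N=(1+o(1))\,\frac{n}{(\sqrt{\varepsilon_*}-\sqrt\varepsilon)^2}\qquad(n\to\infty).$$

### F. Complexity and scalability

The SDP is that of [1], and computing $\rho$ takes one scalar equation. The margin does not depend on the depth or width of the network, the number of multipliers, or the number of specifications tested.

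### G. Extensions beyond mean and covariance

A moment certificate bounds a probability by the expectation of a function that is known to be nonnegative. Such functions can be written as $\langle M,X(\xi)\rangle$, with coefficients $M$ in a cone $K$ and features $X(\xi)\in K^*$. Theorem III.1 comes from the case $K=\mathbb S^{n+1}_+$, $X=\bar x\bar x^\top$ of the next result.

**Theorem III.4.** *Let $K$ have a $\vartheta$-barrier. Let $\xi_1,\dots,\xi_N$ be independent samples from any distribution $\mathbb P_*$ on a space $\Xi$, and let $X:\Xi\to K^*$. With probability at least $1-\delta$, there is a function $h:\Xi\to(0,1]$ such that*

$$\mathbb E_*[h^2]\le\frac{r(\vartheta,\delta)}N,\qquad \mathbb E_*\big[(1-h)^2\langle M,X\rangle\big]\le\frac1N\sum_{i=1}^N\langle M,X(\xi_i)\rangle\quad\forall M\in K.\tag{8}$$

*Consequently, for all $M\in K$,*

$$\sqrt{\mathbb P_*(\langle M,X\rangle\ge1)}\le\Big(\frac1N\sum_{i=1}^N\langle M,X(\xi_i)\rangle\Big)^{1/2}+\sqrt{\frac{r(\vartheta,\delta)}N}.\tag{9}$$

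*Proof:* See Appendices A–C. ∎

The parameter that bounds the iteration count of an interior-point method thus also bounds the statistical error. Three examples follow.

- **Higher moments.** Sum-of-squares certificates of degree $2k$ have $\vartheta=\binom{n+k}{k}$. The VC bound for this degree involves $\binom{n+2k}{2k}$ [10].
- **Mean and total variance.** The nonnegative functions $a\|x\|^2+2b^\top x+c$ form a second-order cone, so $\vartheta=2$ in every dimension.
- **Known support.** Adding scalar multipliers for $m$ inequalities that hold on the support increases $\vartheta$ by $m$.

## IV. APPLICATIONS

### A. Closed-loop Reachability

Consider a system with a neural network controller and a known initial state,

$$x_{t}=Ax_{t-1}+Bf(x_{t-1})+w_t,\qquad t=1,\dots,T,$$

where the $w_t\in\mathbb R^n$ are independent with unknown distribution $\mathbb P_*$. After unfolding in time, the trajectory is the output of a network with input $w=(w_1,\dots,w_T)\in\mathbb R^{nT}$, and the certificate of [1] applies.

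Suppose that $N$ single-step disturbances have been observed, with sample moments $\hat\mu$ and $\hat\Sigma$. The natural ambiguity set for $w$ is

$$\hat{\mathcal P}_T=\mathcal P\big(\mathbf 1_T\otimes\hat\mu,\ I_T\otimes\tilde\Sigma\big),\qquad\tilde\Sigma=\tfrac N{N-1}\hat\Sigma .$$

Treating the data as $N/T$ samples in dimension $nT$ would give a squared margin of order $nT^2/N$. Symmetry in time removes one factor of $T$.

**Theorem IV.1.** *Let $2\le T\le N$ and $\rho_T^2=r(2n+1,\delta)/\lfloor N/T\rfloor$. Theorems III.1 and III.2 hold with $\mathbb P_*$, $\hat{\mathcal P}$ and $\rho$ replaced by the law $\mathbb P_*^T$ of $w$, by $\hat{\mathcal P}_T$ and by $\rho_T$.*

*Proof:* See Appendix F. ∎

Hence, with confidence $1-\delta$, the trajectory leaves a tube certified at level $\varepsilon$ with probability at most $(\sqrt\varepsilon+\rho_T)^2$. This holds for all controllers at once, so the same data may be used for synthesis.

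The order $nT/N$ is optimal for fixed $\delta<1/2$ and $N\ge nT$. To see this, take the distribution of Theorem III.3 with $p=n/(2N)$. By Markov's inequality, with probability at least $1/2$ fewer than $n$ observations are nonzero, so the data span a proper subspace $V$. The event that some $w_t\notin V$ is then null for every member of $\hat{\mathcal P}_T$. Its true probability is $1-(1-p)^T\ge1-e^{-nT/(2N)}$.

### B. Classification

Let $\mathbb P_*$ be the distribution of inputs from class $c$, and let $L=\max_{i\ne c}f_i-f_c$. If $\mathrm{WC\text{-}CVaR}^{\hat{\mathcal P}}_\varepsilon[L]\le0$, then (5) bounds the probability that another class outscores $c$.

Take $n=64$ and $\varepsilon=0.2$, as in the digit example of [1], and $\delta=0.01$. Since $r(65,0.01)<142$, the true risk is below $0.33$ for $N=10^4$ and below $0.24$ for $N=10^5$. That dataset has only about $180$ images per class, and $\sqrt{0.2}+\sqrt{64/180}>1$. By Theorem III.3, no nontrivial guarantee that depends only on $\varepsilon$ and $n/N$ exists at this ratio. In such cases, regularizing the covariance replaces $n$ by an effective dimension computed from the data.

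**Proposition IV.1.** *Fix $\lambda\ge0$ before sampling, and let $\hat d=1+\operatorname{Tr}\big(\hat\Sigma(\hat\Sigma+\lambda I)^\dagger\big)$. Theorems III.1 and III.2 hold for the set $\mathcal P(\hat\mu,\hat\Sigma+\lambda I)$ with*

$$\rho^2=\frac{2\hat d+8\log(2/\delta)}N .$$

*Proof:* See Appendix D. ∎

## V. CONCLUSIONS AND FUTURE WORKS

WC-CVaR certificates computed from sample moments remain valid for every data distribution, after an explicit correction of the risk level. The correction is asymptotically exact, and it leaves the SDP unchanged.

Two questions remain. For fixed $\delta$, the excess $r(d,\delta)-d$ has order $d^{2/3}$, and we do not claim that this lower-order term is optimal. It would also be useful to replace independent samples by a single dependent trajectory.

## APPENDIX

Appendices A–C use the setting of Theorem III.4. The idea is to choose the weight $h$ through a barrier problem. The sum of its leave-one-out values over the data is then at most $\vartheta+N\mathbb E_*[h-h^2]$. On average, that sum should equal $N\mathbb E_*[h]$. The linear terms cancel and leave $N\mathbb E_*[h^2]\lesssim\vartheta$. Appendix B turns this into an exponential inequality.

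### A. The Barrier Weight

Let $\psi(q)=q/(1+q)$ and $G(M)=N\,\mathbb E_*[\psi(\langle M,X\rangle)]$. The function $G$ is concave on $K$, with values in $[0,N]$. Locally uniformly in $M\in\operatorname{int}K$, the norm $\|X\|$ is bounded by a multiple of $\langle M,X\rangle$. Dominated convergence therefore gives, without any moment assumption,

$$\nabla G(M)=N\,\mathbb E_*\big[X/(1+\langle M,X\rangle)^2\big].$$

For $t\in[0,1]$ and $Y\in\operatorname{int}K^*$, define

$$M(t,Y)=\arg\max_{M\in\operatorname{int}K}\ \{\,tG(M)-\langle M,Y\rangle-F(M)\,\}.$$

The objective is strictly concave and tends to $-\infty$ at the boundary. It also does so at infinity, because $\langle M,Y\rangle$ grows linearly in $\|M\|$ while $-F(M)\le\vartheta\log\|M\|+O(1)$. These estimates are locally uniform in $(t,Y)$. So the maximizer exists, is unique, and is continuous in $(t,Y)$.

**Lemma A.1.** *Let $h=\psi(\langle M(t,Y),X\rangle)$. Then*

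$$tN\,\mathbb E_*[(1-h)^2\langle M,X\rangle]\le\langle M,Y\rangle\qquad\forall M\in K,\tag{10}$$

$$\langle M(t,Y),Y\rangle=\vartheta+tN\,\mathbb E_*[h-h^2],\tag{11}$$

$$\psi(\langle M(t,Y),X_0\rangle)\le\langle M(t,Y+X_0),X_0\rangle\qquad\forall X_0\in K^*.\tag{12}$$

*If $K=\mathbb S^d_+$ and $F=-\log\det$, then also $M(t,Y)\succeq Y^{-1}$.*

*Proof:* The optimality condition reads

$$Y=tN\,\mathbb E_*[(1-h)^2X]-\nabla F(M(t,Y)).$$

Proposition II.1(1) gives (10). It also gives (11), since $q(1-\psi(q))^2=\psi(q)-\psi(q)^2$. For $F=-\log\det$, the condition implies $M(t,Y)^{-1}\preceq Y$, which is the last claim.

For (12), put $M=M(t,Y+X_0)$, $M'=M(t,Y)$, $q=\langle M,X_0\rangle$, $q'=\langle M',X_0\rangle$ and $\sigma=\|M'-M\|_M$. We must show $\psi(q')\le q$. This is clear if $\sigma=0$ or $q\ge1$, so assume otherwise. Subtracting the two optimality conditions gives

$$\nabla F(M')-\nabla F(M)=t\big(\nabla G(M')-\nabla G(M)\big)+X_0 .$$

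Pair this with $M'-M$. Concavity of $G$ and Proposition II.1(3) yield

$$\sigma^2/(1+\sigma)\le q'-q.$$

By Proposition II.1(2), $M-(M'-M)/\sigma\in K$. Pairing it with $X_0$ yields $q'-q\le\sigma q$. Together these give $\sigma/(1+\sigma)\le q$, that is, $1+\sigma\le1/(1-q)$. Hence $q'\le(1+\sigma)q\le q/(1-q)$, which is $\psi(q')\le q$. ∎

### B. An Exponential Inequality

For $Y\in K^*$, let $\mathcal H(Y)$ be the set of functions $h:\Xi\to[0,1]$ with

$$N\,\mathbb E_*[(1-h)^2\langle M,X\rangle]\le\langle M,Y\rangle\qquad\forall M\in K,$$

and define

$$D(Y)=\min_{h\in\mathcal H(Y)}N\,\mathbb E_*[h^2].$$

The set $\mathcal H(Y)$ contains $h=1$ and is convex and bounded in $L^2(\mathbb P_*)$. It is closed by Fatou's lemma. It is therefore weakly compact, and the minimum is attained.

The function $D$ is convex, takes values in $[0,N]$, and does not increase when an element of $K^*$ is added to $Y$. For $\Lambda_0\in\operatorname{int}K^*$, the weakly compact sets $\mathcal H(Y+\eta\Lambda_0)$ decrease to $\mathcal H(Y)$ as $\eta\downarrow0$. By weak lower semicontinuity of the norm,

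$$D(Y+\eta\Lambda_0)\uparrow D(Y).\tag{13}$$

Since $D$ is continuous on $\operatorname{int}K^*$, this also shows that $D$ is measurable.

Write $X_i=X(\xi_i)$ and $Z_k=X_1+\dots+X_k$. For $s\in(0,1)$, let

$$\alpha_s=\tfrac12(1-s)^2,\qquad\zeta_s=\log(1/s)-1+s .$$

**Lemma A.2.** *For every fixed $\Lambda\in K^*$ and $s\in(0,1)$,*

$$\mathbb E\exp\big(\alpha_sD(\Lambda+Z_N)-\zeta_s\,\kappa(Z_N)\big)\le2,\tag{14}$$

*where $\kappa\equiv\vartheta$. If $K=\mathbb S^d_+$, one may instead take $\kappa(Z)=\operatorname{Tr}(Z(Z+\Lambda)^\dagger)$.*

*Proof:* Assume until the last step that $\Lambda\in\operatorname{int}K^*$.

*Step 1: a martingale.* Extend $(\xi_i)$ to an infinite independent sequence. Independently, let $J$ be Poisson with mean $N$, and let $\tau_1,\tau_2,\dots$ be independent and uniform on $(0,1)$. The points $(\tau_i,\xi_i)_{i\le J}$ form a Poisson process with intensity $N\,dt\,\mathbb P_*(d\xi)$. Sums in Steps 1–3 are restricted to indices at most $J$. For $t\in(0,1]$, put

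$$Y_t=t\Lambda+\sum_{\tau_i<t}X_i,\qquad M_t=M(t,Y_t),\qquad h_t=\psi(\langle M_t,X\rangle),\qquad c_t=(1-s/t)^+ .$$

The function $h_t$ depends only on arrivals strictly before $t$, and it is predictable. Let

$$W_t=N\int_0^t\mathbb E_*[1-e^{-c_vh_v}]\,dv-\sum_{\tau_i\le t}c_{\tau_i}h_{\tau_i}(\xi_i).$$

Then $e^{W_t}-1$ is the integral of the bounded predictable function $e^{W_{v-}}(e^{-c_vh_v(\xi)}-1)$ against the compensated Poisson process. Thus $\mathbb Ee^{W_1}=1$.

Let $\mathbb E'$ denote expectation over the arrival times only, with $J$ and the $\xi_i$ fixed. Jensen's inequality gives

$$\mathbb E\exp(\mathbb E'W_1)\le1.\tag{15}$$

*Step 2: leaving one point out.* Let $Y_t^i=t\Lambda+\sum_{j\ne i,\ \tau_j<t}X_j$. Under $\mathbb E'$, it is independent of $\tau_i$. The event $\{\tau_i<t\}$ has probability $t$, and on it $Y_t=Y^i_t+X_i$. Using (12) and then (11),

$$\begin{aligned}
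\mathbb E'\sum_ic_{\tau_i}h_{\tau_i}(\xi_i)
&=\int_s^1c_t\sum_i\mathbb E'\,\psi(\langle M(t,Y^i_t),X_i\rangle)\,dt\\
&=\int_s^1\frac{c_t}t\,\mathbb E'\sum_{\tau_i<t}\psi(\langle M(t,Y^i_t),X_i\rangle)\,dt\\
&\le\int_s^1\frac{c_t}t\,\mathbb E'\langle M_t,Y_t-t\Lambda\rangle\,dt\\
&=\int_s^1\Big(\frac{c_t}t\,\mathbb E'[\vartheta-t\langle M_t,\Lambda\rangle]+c_tN\,\mathbb E'\mathbb E_*[h_t-h_t^2]\Big)dt .
\end{aligned}$$

We have $\mathbb E'[\vartheta-t\langle M_t,\Lambda\rangle]\le\kappa(Z_J)$. This is immediate for $\kappa\equiv\vartheta$. In the semidefinite case, $M_t\succeq Y_t^{-1}$ and $\mathbb E'Y_t=t(\Lambda+Z_J)$. Convexity of $Y\mapsto\operatorname{Tr}(\Lambda Y^{-1})$ then gives the bound $d-\operatorname{Tr}(\Lambda(\Lambda+Z_J)^{-1})=\kappa(Z_J)$.

Now apply $1-e^{-y}\ge y-y^2/2$, valid for $y\ge0$, to the first term of $W_1$. The terms linear in $h_t$ cancel, and

$$\mathbb E'W_1\ge\int_s^1\Big(\big(c_t-\tfrac12c_t^2\big)N\,\mathbb E'\mathbb E_*[h_t^2]-\frac{c_t}t\,\kappa(Z_J)\Big)dt.\tag{16}$$

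*Step 3: averaging the weights.* Put $\bar h_t=\mathbb E'h_t$. By Jensen's inequality and (10), every $M\in K$ satisfies

$$tN\,\mathbb E_*[(1-\bar h_t)^2\langle M,X\rangle]\le\mathbb E'\langle M,Y_t\rangle=t\langle M,\Lambda+Z_J\rangle .$$

Hence $\bar h_t\in\mathcal H(\Lambda+Z_J)$, and

$$N\,\mathbb E'\mathbb E_*[h_t^2]\ge N\,\mathbb E_*[\bar h_t^2]\ge D(\Lambda+Z_J).$$

Direct integration gives $\int_s^1(c_t-c_t^2/2)\,dt=\alpha_s$ and $\int_s^1(c_t/t)\,dt=\zeta_s$. Set $V_k=\alpha_sD(\Lambda+Z_k)-\zeta_s\kappa(Z_k)$. Then (15) and (16) give $\mathbb Ee^{V_J}\le1$.

*Step 4: fixed sample size.* The sequence $D(\Lambda+Z_k)$ is nonincreasing and $\kappa(Z_k)$ is nondecreasing, so $V_k$ is nonincreasing. A Poisson variable with integer mean $N$ has median $N$ [21]. Since $J$ is independent of the $\xi_i$,

$$1\ge\mathbb Ee^{V_J}\ge\Pr(J\le N)\,\mathbb Ee^{V_N}\ge\tfrac12\mathbb Ee^{V_N}.$$

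This proves (14) for interior $\Lambda$. For general $\Lambda$, apply it to $\Lambda+\eta\Lambda_0$, with $\Lambda_0=I$ in the semidefinite case. This replacement does not increase $\kappa$. The claim follows from (13) and monotone convergence. ∎

### C. Proof of Theorem III.4 and Inequality (2)

Write $r=r(\vartheta,\delta)=\vartheta e^u$ and take $s=e^{-u}$. Then

$$\alpha_sr-\zeta_s\vartheta=\vartheta(\sinh u-u)=\log(2/\delta).$$

By (14) with $\Lambda=0$ and Markov's inequality, $D(Z_N)<r$ with probability at least $1-\delta$. On this event, take a minimizer $h\in\mathcal H(Z_N)$. Replacing it by $\max\{h,\eta\}$ for a small $\eta>0$ gives a positive function satisfying (8).

For any event $\mathcal A$, the triangle inequality in $L^2(\mathbb P_*)$ gives

$$\sqrt{\mathbb P_*(\mathcal A)}\le\sqrt{\mathbb E_*[(1-h)^21_{\mathcal A}]}+\sqrt{\mathbb E_*[h^2]}.\tag{17}$$

For $\mathcal A=\{\langle M,X\rangle\ge1\}$ we have $1_{\mathcal A}\le\langle M,X\rangle$, and (9) follows.

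For (2), let $r=r(d,\delta)$. The function $s\mapsto\alpha_sr-\zeta_sd$ has derivative $(1-s)(d/s-r)$. Its maximum is therefore attained at $s=d/r$, where it equals $\log(2/\delta)$. So $\alpha_sr\le\zeta_sd+\log(2/\delta)$ for all $s$. Finally, $\zeta_s=\int_s^1\frac{1-t}t\,dt\le\alpha_s/s$. ∎

### D. Proofs of Theorems III.1 and III.2 and Proposition IV.1

**Lemma A.3.** *Suppose that $0<h\le1$, $\mathbb E_*[h^2]\le\rho^2$ and $\mathbb E_*[(1-h)^2\bar x\bar x^\top]\preceq\Omega(\mu,\Sigma)$. Then some $\mathbb Q\in\mathcal P(\mu,\Sigma)$ satisfies (4).*

*Proof:* The matrix $\Omega(\mu,\Sigma)-\mathbb E_*[(1-h)^2\bar x\bar x^\top]$ is positive semidefinite, with last diagonal entry $m=1-\mathbb E_*[(1-h)^2]>0$. By the Schur complement, it equals $m\,\Omega(\mu',\Sigma')$ for some $\mu'$ and $\Sigma'\succeq0$. Put

$$\mathbb Q=(1-h)^2\,\mathbb P_*+m\,\mathcal N(\mu',\Sigma').$$

This is a probability distribution with moment matrix $\Omega(\mu,\Sigma)$, and (17) gives (4). ∎

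*Proof of Theorem III.1:* Apply Theorem III.4 with $K=\mathbb S^{n+1}_+$ and $X=\bar x\bar x^\top$. Here $Z_N/N=\Omega(\hat\mu,\hat\Sigma)$, so (8) is the hypothesis of Lemma A.3. ∎

*Proof of Theorem III.2:* By (4), $\mathbb Q(L>y)\le v$ implies $\mathbb P_*(L>y)\le(\sqrt v+\rho)^2$. Therefore

$$\mathrm{VaR}^{\mathbb P_*}_{(\sqrt v+\rho)^2}[L]\le\mathrm{VaR}^{\mathbb Q}_v[L]\qquad(0<v\le\varepsilon).$$

Combined with (1), this gives both parts of (5). A certified pair has $R\le0$, which gives (7).

For (6), substitute $w=(\sqrt v+\rho)^2$ in (5). This yields

$$\int_0^{\varepsilon_*}k(w)\,\mathrm{VaR}^{\mathbb P_*}_w[L]\,dw\le\varepsilon R,\qquad k(w)=(1-\rho/\sqrt w)^+ .$$

We have $0\le k\le1$ and $\int_0^{\varepsilon_*}k=\varepsilon$. The same integral with weight $1-k$ is thus at most $(\varepsilon_*-\varepsilon)L_{\max}$. Add the two bounds and divide by $\varepsilon_*$. ∎

*Proof of Proposition IV.1:* Use (14) with $K=\mathbb S^{n+1}_+$, $X=\bar x\bar x^\top$, $s=1/2$ and $\Lambda=N\operatorname{diag}(\lambda I,0)$. Then $\Lambda+Z_N=N\,\Omega(\hat\mu,\hat\Sigma+\lambda I)$. Centering the data is a congruence that maps $Z_N$ to $N\operatorname{diag}(\hat\Sigma,1)$ and fixes $\Lambda$. Hence $\kappa(Z_N)=\hat d$; for $\lambda=0$, both sides equal $\operatorname{rank}Z_N$.

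Since $\alpha_{1/2}=1/8$ and $\zeta_{1/2}<1/4$, Markov's inequality gives $D(\Lambda+Z_N)<2\hat d+8\log(2/\delta)$ with probability at least $1-\delta$. Make the minimizer positive as in Appendix C and apply Lemma A.3. The proof of Theorem III.2 is unchanged. ∎

### E. Proof of Theorem III.3

Let $\hat C=\hat\Sigma+\hat\mu\hat\mu^\top=N^{-1}\sum_ix^{(i)}x^{(i)\top}$. The fraction of nonzero samples tends to $p$, and these samples are standard Gaussian. By the Marchenko–Pastur theorem [20], the eigenvalue distribution of $\hat C$ converges in probability to a law whose support has left endpoint

$$e=\big((\sqrt p-\sqrt\gamma)^+\big)^2 .$$

The assumption on $p$ gives $e<\varepsilon$. Fix $\varepsilon'\in(e,\varepsilon)$. The number $k$ of eigenvalues of $\hat C$ that are at most $\varepsilon'$ then tends to infinity in probability. We work on the event $k\ge1$. Let the rows of $U\in\mathbb R^{k\times n}$ be corresponding orthonormal eigenvectors.

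Choose $b_0>0$ so large that $\mathbb E[\max\{\chi,-b_0\}^2]>\varepsilon'/\varepsilon$ for a standard normal $\chi$. Define

$$\tau=\sqrt{k\varepsilon'/\varepsilon},\qquad g=Ux/\tau,\qquad b=(b_0/\tau)\mathbf 1,$$

and take the network

$$z=g+b,\qquad y=\operatorname{ReLU}(z),\qquad f=y-b .$$

*The network is certified.* Take $\bar x^\top P\bar x=1-\|g\|^2$. Every $\mathbb Q\in\hat{\mathcal P}$ has $\mathbb E_{\mathbb Q}\|g\|^2=\operatorname{Tr}(U\hat CU^\top)/\tau^2\le\varepsilon$. The choice $\beta=-1$ in Definition II.1 gives the first condition in (3).

For the activation, take the standard ReLU constraint of [1], [2],

$$2y^\top(z-y)+2b^\top(y-z)\ge0 .$$

It is valid because $y^\top(z-y)=0$, $y\ge z$ and $b\ge0$. Its left side equals $2f^\top(g-f)$. Identically in $(x,y)$, the three forms add up to

$$(1-\|g\|^2)+2f^\top(g-f)+(\|f\|^2-1)=-\|g-f\|^2\le0 .$$

This is the second condition in (3).

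*The true risk tends to $p$.* At $x=0$ we have $f=0$. For a new Gaussian input, the coordinates $\chi_j$ of $Ux$ are independent standard normals given the data, and

$$\|f(x)\|^2=\frac{\varepsilon}{\varepsilon'}\cdot\frac1k\sum_{j=1}^k\max\{\chi_j,-b_0\}^2 .$$

By the law of large numbers, this exceeds $1$ with probability tending to one. ∎

### F. Proof of Theorem IV.1

Let $m=\lfloor N/T\rfloor$ and $K=\mathbb S^{n+1}_+\times\mathbb S^n_+$, so that $\vartheta=2n+1$. For $w\in\mathbb R^{nT}$, define

$$v=\frac1T\sum_tw_t,\qquad C=\sum_t(w_t-v)(w_t-v)^\top,\qquad X(w)=(\bar v\bar v^\top,C)\in K^* .$$

Define $D$ as in Appendix B, for the distribution $\mathbb P_*^T$ and sample size $m$.

For each fixed permutation $\pi$ of the $N$ observations, the first $mT$ of them form $m$ independent blocks with law $\mathbb P_*^T$. Let $Z^\pi$ be the sum of $X$ over these blocks. The average of $Z^\pi$ over all $\pi$ is $m\,\mathbb E_{\mathbb U}X$, where $\mathbb U$ is the law of $T$ draws without replacement from the data.

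Each $Z^\pi$ satisfies (14) with $\Lambda=0$ and $\kappa\equiv\vartheta$. Since $\exp(\alpha_sD)$ is convex, so does their average. As in Appendix C, with probability at least $1-\delta$ there is an $h$ with values in $(0,1]$ such that

$$\mathbb E_{\mathbb P_*^T}[h^2]\le\rho_T^2,\qquad\mathbb E_{\mathbb P_*^T}[(1-h)^2\langle M,X\rangle]\le\mathbb E_{\mathbb U}\langle M,X\rangle\quad\forall M\in K.\tag{18}$$

The map $X$ and the laws $\mathbb P_*^T$ and $\mathbb U$ are invariant under permutations of $w_1,\dots,w_T$. Averaging $h$ over these permutations preserves (18), so we may assume that $h$ is invariant too.

Let $l(w)=c+\sum_ta_t^\top w_t$ be any affine function, and put $a=T^{-1}\sum_ta_t$. Under a uniform permutation of time, each $w_t-v$ has mean zero and covariance $C/T$. Distinct ones have cross-covariance $-C/(T(T-1))$. The average of $l^2$ over these permutations is therefore

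$$(c+Ta^\top v)^2+\frac1{T-1}\sum_t(a_t-a)^\top C(a_t-a).$$

This equals $\langle M,X(w)\rangle$ for some $M\in K$. By invariance and (18),

$$\mathbb E_{\mathbb P_*^T}[(1-h)^2l^2]\le\mathbb E_{\mathbb U}[l^2].$$

Under $\mathbb U$, each $w_t$ has mean $\hat\mu$ and covariance $\hat\Sigma$, and distinct ones have cross-covariance $-\hat\Sigma/(N-1)$. Hence

$$\operatorname{Cov}_{\mathbb U}[w]=I_T\otimes\tilde\Sigma-\frac{\mathbf 1\mathbf 1^\top\otimes\hat\Sigma}{N-1}\preceq I_T\otimes\tilde\Sigma .$$

Since $l$ was arbitrary, $\mathbb E_{\mathbb P_*^T}[(1-h)^2\bar w\bar w^\top]\preceq\Omega(\mathbf 1_T\otimes\hat\mu,\ I_T\otimes\tilde\Sigma)$. Lemma A.3 gives (4), and the proof of Theorem III.2 applies without change. ∎
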